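# Direction-Dependent Bias in the Traveling Salesman Problem: Ω(√k)-Hardness and a Matching Approximation Algorithm in Two-Tier Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the biased traveling salesman problem (BTSP), the points of a metric space are divided into $k$ classes, and a step between two classes may cost more than its length. Earlier work assumes that this overhead is the same in both directions. We ask whether that assumption matters, and we determine its effect in two-tier networks, whose vertices are the leaves of a weighted tree of depth two. With symmetric bias, such instances can be solved exactly in polynomial time for each fixed $k$. With direction-dependent bias, we prove that they are NP-hard already for $k=2$, and NP-hard to approximate within a factor $\Omega(\sqrt k)$. We then give a deterministic $O(\sqrt k)$-approximation algorithm for two-tier networks that runs in polynomial time for each fixed $k$. Thus, unless P = NP, the best ratio in these networks is $\Theta(\sqrt k)$. For arbitrary metrics the lower bound still applies, but a gap to the $O(k)$ upper bound remains.

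**Index Terms**—Approximation algorithms, biased traveling salesman problem, hardness of approximation, local search.

## I. Introduction

Approximation algorithms for the traveling salesman problem (TSP) depend on being able to skip a vertex at no extra cost. The biased TSP (BTSP) of Mohan, Ramani, and Mishra [1] retains only part of this freedom. Its $N$ vertices lie in a metric space and belong to $k$ classes. A step from $u$ to $v$ costs their distance if they share a class. Otherwise, the distance is multiplied by a bias factor $\beta(u,v)\ge1$.

### A. Background and Motivation

Let $\alpha<3/2$ be the best known ratio for the metric TSP. Zhao, Duong, Hong, and Shin [2] obtained a $(2\alpha+\varepsilon)$-approximation for two classes. Zhao et al. [3] obtained an $(\alpha k+1)$-approximation for every fixed $k$.

Both papers require $\beta(u,v)=\beta(v,u)$. Yet two of the applications in [2], tool changes and hybrid network interfaces, are described there as having overheads that can be asymmetric. This suggests the following question.

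*Does the BTSP become harder if the bias depends on the direction of travel, while the distances remain symmetric?*

There is reason to expect that it does not. Under the triangle inequality, even fully asymmetric costs admit a constant-factor approximation [4]. Moreover, the guarantee of [3] survives direction dependence (Lemma 2).

### B. Contributions

We show that direction dependence changes the approximability by a polynomial factor in $k$. We determine this factor in *two-tier networks*, where vertices are attached to sites and sites are attached to a common hub. With symmetric bias and fixed $k$, a routine dynamic program solves these instances exactly (Lemma 3).

*1) An $\Omega(\sqrt k)$ Lower Bound:* With direction-dependent bias, the problem is NP-hard for every fixed $k\ge2$. It is also NP-hard to approximate within $\gamma\sqrt k$, where $\gamma>0$ is an absolute constant (Theorem 1). The proof uses a conservation law. If the affordable transitions run through layers in one cyclic order, then a tour that gives up one transition must give up one in every layer.

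*2) An $O(\sqrt k)$-Approximation in Two-Tier Networks:* For every fixed $k$, we match the lower bound in these networks in deterministic polynomial time (Theorem 2). The algorithm performs local search on the set of transitions between classes. For the analysis, we delete each transition of an optimal tour with probability $1/s$, in a correlated way. This costs a factor $O(k/s)$, and it allows a comparison with the current solution through bounded exchanges that cost a factor $O(s)$. We take $s\approx\sqrt k$.

The second result is not proved for arbitrary metrics, and the degree of its running time grows very quickly with $k$.

Section II discusses earlier work, and Section III defines the model. Sections IV and V prove the two results. Section VI concludes.

## II. Related Work

### A. Symmetric Bias

The first guarantee for two classes was $7/2$ [1]. It was improved in [2], which also gives a quadratic-time $4$-approximation. The closest work to ours is [3]. It compresses a tour to a size depending only on $k$ and then tours each class separately. We use its compression argument as Lemma 1. We know of no published hardness bound for fixed $k$ beyond the one inherited from the metric TSP.

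### B. Directed Variants

The asymmetric TSP with the triangle inequality has a constant-factor approximation [4], and Behrendt et al. [5] parameterize it by the amount of asymmetry. Biased costs violate the triangle inequality, so these results do not apply. In the polychromatic TSP [6], a tour must visit the classes in a repeating cyclic order. Every step there has its metric cost, and the ratio is below $3$.

### C. Techniques

Our reduction modifies the textbook reduction from satisfiability to directed Hamiltonicity [7]. Local search guided by an auxiliary objective is known as non-oblivious local search [8]. Bounding the size of an exchange by the Steinitz lemma [9] is an idea from integer programming [10].

**Table I.** Approximability for fixed $k$. Lower bounds assume P ≠ NP.

| Network | Bias | Lower bound | Upper bound |
|---|---|---|---|
| Two-tier | Symmetric | $1$ | $1$ (Lemma 3) |
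| Two-tier | Direction-dependent | $\Omega(\sqrt k)$ (**Theorem 1**) | $O(\sqrt k)$ (**Theorem 2**) |
| Any metric | Direction-dependent | $\Omega(\sqrt k)$ (**Theorem 1**) | $\alpha k+1$ (method of [3]) |

## III. Networks with Direction-Dependent Bias

### A. Notation and the Cost Function

An instance consists of a set $V$ of $N$ vertices, a class $\chi(v)\in\{1,\dots,k\}$ for each vertex, and a symmetric distance $w\ge0$ satisfying the triangle inequality. An arc $(u,v)$ is a *cross arc* if $\chi(u)\ne\chi(v)$, and a *plain arc* otherwise. Each arc has a rational cost
$$\hat w(u,v)\ge w(u,v),\qquad\text{with equality for plain arcs.}$$
When $w(u,v)>0$, the bias factor is $\beta(u,v)=\hat w(u,v)/w(u,v)$. We do not require $\hat w(u,v)=\hat w(v,u)$.

A *tour* is a directed Hamiltonian cycle. The *directed BTSP* asks for a tour of minimum cost. We write $\sigma^*$ for an optimal tour and OPT for its cost. Functions on arcs extend to arc sets by summation, and $\|\cdot\|$ is the $\ell_1$-norm.

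In a *two-tier network*, $w$ is the distance in a rooted edge-weighted tree whose leaves are the vertices of $V$, all at depth two. The leaves with a common parent form a *site* $S$. Its *radius* $r_S$ is the length of the edge between that parent and the root. An arc is *internal* if its ends lie in one site, and *external* otherwise. Sites may be arbitrarily large and may contain any mixture of classes.

### B. Basic Properties

Put $t=3^kk!$. The next two lemmas follow [3]. We include proofs to show that they never reverse an arc.

**Lemma 1 (Compression).** *Every path $P$ has a subsequence $P'$ with the same first and last vertices and fewer than $t$ vertices in total, such that:*

*(a) every cross arc of $P'$ is an arc of $P$;*

*(b) for each omitted vertex, $P'$ contains a plain arc in that vertex's class.*

*Moreover, $\hat w(P')\le\hat w(P)$.*

*Proof:* Take a shortest subsequence $P'$ with the same ends that satisfies (a) and (b). Its cost is at most $\hat w(P)$ by (a) and the triangle inequality for $w$.

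We show by induction that any $3^jj!$ consecutive vertices of $P'$ meet more than $j$ classes. The case $j=0$ is trivial, and the case $j=k$ proves the lemma.

Suppose that such a stretch meets at most $j$ classes. Divide it into $3j$ equal parts. By induction, every part meets the same $j$ classes. For the $i$th of these classes, choose one of its vertices in part $3i-2$ and one in part $3i$, and omit everything between them. The new arcs are plain, and every class in the stretch receives one. Hence (a) and (b) still hold, contradicting minimality. ∎

**Lemma 2 (Arbitrary Metrics).** *For fixed $k$, a tour of cost at most $\mathrm{OPT}+\alpha k\,w(\sigma^*)$ can be found in polynomial time.*

*Proof:* Open $\sigma^*$ at one arc, apply Lemma 1, and restore that arc. The resulting cycle costs at most OPT and can be found by enumeration.

For each class with omitted vertices, take a plain arc $(u,v)$ of the cycle in that class. Compute an $\alpha$-approximate metric tour on $u$ and the omitted vertices of the class. Follow it from $u$, but end at $v$. This adds at most $\alpha w(\sigma^*)$ per class. ∎

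By contrast, the next argument does reverse a path.

**Lemma 3 (Symmetric Bias).** *If $\hat w$ is symmetric, an optimal tour in a two-tier network can be found in time $N^{O(k^2)}$.*

*Proof:* Make the tree binary using edges of length zero, and route each arc along the tree. Among the optimal tours, choose one with the fewest traversals of tree edges.

Suppose that more than $k^2$ arcs leave the set of leaves below a tree edge $f$. Two of them, $(u,v)$ and $(u',v')$, satisfy $\chi(u)=\chi(u')$ and $\chi(v)=\chi(v')$. Replace them by the plain arcs $(u,u')$ and $(v,v')$, and reverse the path from $v$ to $u'$. The cost does not increase. No tree edge is traversed more often, and $f$ is traversed less often, a contradiction.

Thus at most $2k^2$ arcs cross each tree edge. A bottom-up dynamic program records these arcs and how the paths in the subtree pair them. It has $N^{O(k^2)}$ states. ∎

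## IV. An Ω(√k) Lower Bound

### A. Reduction Overview

We use the following result of Feige [11]. Consider 3-CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some constant $\eta\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\eta$ fraction of the clauses.

Let the formula have $n$ variables, and fix an integer $L\ge4$. We first build a digraph whose path-and-cycle covers encode assignments, except where they miss an arc or contain $\Omega(L)$ cycles. We then use $L$ layers to make a missing arc cost $\Omega(L)$ as well. Each step multiplies the number of classes by $O(L)$.

### B. The Digraph

For each variable $x$, let $P_x$ be a path on $6L$ vertices with arcs in both directions. Divide it into six consecutive *wires* of $L$ vertices.

Add a vertex $c$ for each clause. Suppose that $c$ contains the $j$th occurrence of $x$. Let $a$ be the last vertex of wire $j$ of $P_x$, and let $b$ be the first vertex of wire $j+1$. Add the arcs $a\to c\to b$ if the occurrence is positive, and $b\to c\to a$ if it is negative.

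Finally, order the variables cyclically. For each $x$, add a vertex $h_x$ with arcs to both ends of $P_x$, and add arcs from both ends of $P_x$ to $h_{x'}$, where $x'$ follows $x$. Call this digraph $D$.

A satisfying assignment gives a Hamiltonian cycle of $D$. Traverse $P_x$ forward if $x$ is true and backward otherwise, and visit each clause from one of its true literals.

**Lemma 4 (Decoding a Cover).** *Let $A$ be a set of $|V(D)|-\Delta$ arcs of $D$ with all in-degrees and out-degrees at most one. If $A$ contains $z$ cycles of length two, then some assignment violates at most $12\Delta+20z/L$ clauses.*

*Proof:* Call a vertex *full* if $A$ both enters and leaves it. At most $2\Delta$ vertices are not full.

Consider a wire $v_1,\dots,v_L$ of full vertices. By conservation at its interior vertices, the quantity
$$\mathbf 1[(v_i,v_{i+1})\in A]-\mathbf 1[(v_{i+1},v_i)\in A]$$
does not depend on $i$. If it is $1$ or $-1$, the wire is traversed forward or backward. If it is $0$, every interior vertex lies on a 2-cycle, so the wire contains at least $(L-2)/2\ge L/4$ of them.

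Call $x$ *good* if all vertices of $P_x$ are full and all six wires are traversed. At most $2\Delta+4z/L$ variables are not good.

The wires of a good variable have the same direction. Otherwise, at some consecutive ends $a,b$, both wires would point toward the joint or both away from it. Then $a$ and $b$ would both need an arc to the clause vertex, or both need an arc from it. In either case $D$ has only one such arc.

Set a good variable to true exactly when its wires run forward, and set the other variables arbitrarily. Consider a full clause vertex whose variables are all good. If its incoming arc starts at an end $a$, the occurrence is positive and the wire runs forward. If it starts at an end $b$, the occurrence is negative and the wire runs backward. So the clause is satisfied.

Hence at most $2\Delta+5(2\Delta+4z/L)$ clauses are violated. ∎

### C. The Layered Instance

Replace each vertex $v$ of $D$ by copies $v^1,\dots,v^L$. The copies with superscript $i$ form *layer* $i$. The *permitted* arcs are
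$$v^i\to v^{i+1}\quad(1\le i<L),\qquad u^L\to v^1\quad\text{for each arc }(u,v)\text{ of }D.$$

For each variable $x$, the copies of $P_x$ and $h_x$ form a site. The copies of each clause vertex form another site. Within each site, number the original vertices starting from $1$. The class of a copy is the pair consisting of this number and its layer. There are at most $(6L+1)L\le7L^2$ classes, and no site contains two vertices of one class.

Distinct vertices have distance $1/N$ within a site and $1+1/N$ otherwise. This is a two-tier network. Put $\beta=1$ on permitted arcs and $\beta=N^2$ on all other cross arcs, which we call *forbidden*.

**Lemma 5 (Gap).** *If the formula is satisfiable, then $\mathrm{OPT}\le6n$. If every assignment violates at least an $\eta$ fraction of the clauses, then $\mathrm{OPT}\ge\eta nL/32$.*

*Proof:* In the first case, the Hamiltonian cycle described above gives a tour of permitted arcs. It has one external arc per variable and two per clause, so it costs $n+10n/3+1\le6n$.

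In the second case, a forbidden arc costs at least $N\ge nL$, so consider a tour without one. Each of its arcs is either plain and stays in its layer, or permitted and advances the layer by one, cyclically.

The tour enters each layer as often as it leaves it. Therefore, for a single integer $\Delta$, every layer sends $|V(D)|-\Delta$ arcs to the next layer and contains $\Delta$ plain arcs. All plain arcs are external, so the tour costs at least $L\Delta$.

The tour's arcs from layer $L$ to layer $1$ define a set $A$ as in Lemma 4. Each 2-cycle of $A$ has a vertex $v$ for which the tour omits some arc $v^i\to v^{i+1}$, since otherwise the tour would contain a subtour. Exactly $(L-1)\Delta$ such arcs are omitted, so $z\le L\Delta$. Lemma 4 gives $\eta n\le32\Delta$. ∎

**Theorem 1 (Hardness).** *There is an absolute constant $\gamma>0$ such that, for every fixed $k\ge2$, the directed BTSP with $k$ classes is NP-hard to approximate within $\max\{1,\gamma\sqrt k\}$. This holds in two-tier networks with two nonzero distances and two bias values.*

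*Proof:* For $k\ge112$, take $L=\lfloor\sqrt{k/7}\rfloor$. Lemma 5 gives a gap of $\eta L/192=\Omega(\sqrt k)$.

For smaller $k$, we may choose $\gamma$ so that it suffices to prove exact NP-hardness. Apply the layered construction with $L=2$ to any loopless digraph on $n\ge3$ vertices, making each pair $\{v^1,v^2\}$ a site and each layer a class. A tour of cost at most $n+1$ uses no forbidden arc and enters each site once. It therefore uses every arc $v^1\to v^2$. Such a tour exists exactly when the digraph is Hamiltonian.

In both constructions, we can split classes to obtain exactly $k$ of them, and forbid the new cross arcs. This preserves the cheap tours and makes no tour cheaper. ∎

**Remark 1 (The Role of Direction).** If permitted arcs could also be used backward, the numbers of arcs between consecutive layers would no longer have to agree. A missing arc of $D$ would then not force $L$ plain arcs.

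## V. An O(√k)-Approximation Algorithm in Two-Tier Networks

### A. Algorithm Overview

Every tour traverses each leaf edge of the tree exactly twice. We subtract these lengths from both $w$ and $\hat w$. This lowers the cost of every tour by the same amount, so any approximation ratio carries back to the original instance. From now on, $w(u,v)=0$ within a site, and $w(u,v)=r_S+r_{S'}$ between sites $S\ne S'$. If there is only one site, Lemma 2 is exact, so we assume that there are at least two.

Besides $t$, we use the constants
$$s=\lceil\sqrt k\rceil,\qquad T=66kt,\qquad m=k^2T,\qquad q=8sT^2(4kT+1)^k .$$

*1) Skeletons:* The algorithm first guesses a threshold. Sites whose radius exceeds it are *big*, and the others are *small*. A *skeleton* is a directed cycle such that each omitted vertex $v$ has a suitable plain arc of the cycle in its class:

- If $v$ lies in a big site, both ends of the arc lie in that site.
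- If $v$ lies in a small site, both ends lie in small sites.

Omitted vertices of big sites can thus be inserted for free. Let $U$ be the set of omitted vertices of small sites. In the definitions below and in Sections V-B to V-E, sites are restricted to $U$. Let $\rho$ be their largest radius and $R$ the sum of their radii, both zero if $U$ is empty.

*2) Plans:* A *plan* is a set $F$ of cross arcs on $U$ with all in-degrees and out-degrees at most one. It may contain cycles. For the unit vectors $e_1,\dots,e_k$, define
$$\partial F=\sum_{(u,v)\in F}\bigl(e_{\chi(v)}-e_{\chi(u)}\bigr).$$
The plan is *balanced* if $\partial F=0$. Let $\partial_SF$ be the part of this sum contributed by endpoints in $S$.

A vertex is *open* if it lacks an incoming or an outgoing arc of $F$. Let $H_S(F)$ be the undirected graph on $S$ formed by the internal arcs of $F$ and all pairs of open vertices of the same class. Define
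$$\kappa_S(F)=\min\{k,\ \text{number of components of }H_S(F)\},$$
$$g_S(F)=\|\partial_SF\|+\kappa_S(F),\qquad g(F)=\sum_S r_S\,g_S(F).$$
The value $g(F)$ estimates the cost of the plain arcs needed to complete $F$.

For an arc $a$, let $r(a)$ be the larger radius of the sites at its ends. External arcs satisfy $r(a)\le\hat w(a)$. The local search minimizes
$$\Psi(F)=\omega(F)+g(F),\qquad\text{where}\quad\omega(F)=250s\,\hat w(F)+r(F)/t .$$

**Algorithm 1: An $O(\sqrt k)$-approximation in two-tier networks**

1. For every choice of big sites given by a threshold, and every skeleton with at most $t(2^{m+1}+1)$ vertices:
   - Start with the plan $C=\emptyset$ on $U$.
   - While some balanced plan $C'$ satisfies $|C\triangle C'|\le q$ and $\Psi(C')<(1-\frac1{8N})\Psi(C)$, replace $C$ by $C'$.
   - Extend the skeleton to a tour using $C$ and Lemma 11.
2. Return the cheapest tour found.

### B. Balancing Tools

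Adding or deleting an arc changes $g_S$ by at most two for each of its endpoints in $S$. Indeed, an endpoint changes $\|\partial_SF\|$ by at most one. A vertex that ceases to be open leaves a clique of $H_S$, which creates at most one component. An added internal arc merges at most two components. Passing through $F\cap F'$, we obtain for any two plans
$$|g(F)-g(F')|\le4\,r(F\triangle F').\tag{1}$$

**Lemma 6 (Balancing).** *Any plan $F$ can be balanced in polynomial time by deleting at most $k\|\partial F\|/2$ arcs. This increases $g$ by at most $2k\rho\|\partial F\|$.*

*Proof:* View $F$ as a directed multigraph on the classes. While it is unbalanced, it has a simple path from a class with excess out-degree to a class with excess in-degree. Deleting this path removes fewer than $k$ arcs and lowers $\|\partial F\|$ by two. Now apply (1). ∎

The next lemma is the standard Shapley–Folkman argument.

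**Lemma 7 (Rounding).** *Suppose that we are given finitely many random choices, each with finitely many outcomes. Each outcome has a price and a vector in $\mathbb R^k$, and two vectors of the same choice differ by at most $\delta$. In polynomial time, we can select one outcome per choice so that the total price is at most its expectation and the total vector is within $k\delta$ of its expectation.*

*Proof:* Minimize the expected total price over all outcome probabilities that preserve the expected total vector. This linear program has one equation per choice and $k$ further equations. At an optimal vertex, at most $k$ choices remain random. Give each of them the cheapest outcome in its support. ∎

We also use the Steinitz lemma in the form of Grinberg and Sevast'yanov [9]: vectors in $\mathbb R^k$ of norm at most $\delta$ and sum zero can be ordered so that every prefix sum has norm at most $k\delta$.

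**Lemma 8 (Grouping).**

*(a) Any $n\ge1$ vectors in $\mathbb R^k$ of norm at most $2$, with sum $y$, can be divided into $\lceil n/T\rceil$ parts of size at most $T$ so that every part of size $\theta n$ has sum within $8k$ of $\theta y$.*

*(b) Vectors in $\mathbb Z^k$ of norm at most $2T$, with sum zero, can be divided into zero-sum parts of size at most $(4kT+1)^k$.*

*Proof:* For (a), subtract $y/n$ from every vector, apply the Steinitz lemma with $\delta=4$, and cut the order into consecutive parts.

For (b), the prefix sums of a Steinitz order take at most $h=(4kT+1)^k$ values. If there are more than $h$ vectors, two of the first $h+1$ prefix sums coincide. Remove the vectors between them as one part, and repeat. ∎

### C. Thinning a Plan

Split each vertex into a tail copy and a head copy, so that plans become bipartite matchings. The symmetric difference of two plans then consists of disjoint alternating paths and cycles, which we call *chains*. Consecutive arcs of a chain share a vertex. This gives the following observation.

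> (∗) If a run of consecutive arcs of a chain contains an external arc, then every site it meets is met by one of its external arcs. Hence each arc $a$ of the run has $r(a)$ at most the total $r$-value of those external arcs.

For balanced plans $C$ and $F^*$, put
$$E=\hat w(C)+\hat w(F^*),\qquad I=r(C)+r(F^*).$$

**Lemma 9 (Thinning).** *There is a balanced plan $F'\subseteq F^*$ such that every chain of $C\triangle F'$ has at most $8sT$ arcs, every such chain containing an external arc has at most $12s$ arcs, and*
$$g(F')\le2g(F^*)+29E+15sI/T+9sR+4k^2T\rho.\tag{2}$$

*Proof:* We partition $F^*$ into windows, which serve to cut chains, and packets, which serve to restore balance.

*Windows.* Divide each chain of $C\triangle F^*$ having at least $2s$ arcs into consecutive blocks of between $2s$ and $4s$ arcs. Number its blocks from $1$, treating the first and last as adjacent if the chain is a cycle. A block is *active* if

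1. it or an adjacent block contains an external arc, or
2. its number is a multiple of $T$.

In each active block, choose $s$ arcs of $F^*$ to form a *window*.

Let $X$ be the sum, over all windows, of the largest value $r(a)$ in the window. We claim that
$$X\le4E+I/T.\tag{3}$$
For a block of the first kind, apply (∗) to that block and its neighbors. Each external arc is charged at most three times, giving $3E$. For a block of the second kind, consider the run of $T$ blocks ending with it. These runs are disjoint. If the run contains an external arc, apply (∗). Otherwise it has at least $T$ arcs, all with the same $r$-value. These blocks therefore contribute at most $E+I/T$, proving (3).

*Packets.* Each external arc of $F^*$ outside the windows is a *packet* by itself. Let $A_S$ be the set of internal arcs of $F^*$ in $S$ outside the windows. Divide $A_S$ into packets by applying Lemma 8(a) to the vectors $\partial\{a\}$.

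Deleting a packet $Q\subseteq A_S$ from any plan increases $g$ by at most $r_S(\|\partial Q\|+k)$. We take this as the price of the deletion. Deleting a window arc or an external packet $a$ has price $4r(a)$, by (1).

The vectors $\partial A_S$ and $\partial_SF^*$ differ only through endpoints of external arcs and window arcs. Hence
$$\sum_S r_S\|\partial A_S\|\le g(F^*)+E+2sX.$$
Site $S$ has at most $1+|A_S|/T$ internal packets. By Lemma 8(a), the prices of all packets sum to at most
$$4E+9k(R+I/T)+g(F^*)+E+2sX.\tag{4}$$

*Deletion.* Delete one uniformly random arc from each window, and delete each packet with probability $1/s$. Every arc of $F^*$ is deleted with probability exactly $1/s$. The expected value of $\partial$ on the deleted set is therefore $\partial F^*/s=0$.

The expected price is at most $4X$ plus $1/s$ times (4). By (3) and $k\le s^2$, this is at most
$$g(F^*)+29E+15sI/T+9sR.$$
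Apply Lemma 7 with $\delta=2T$. It gives a selection of at most this price that leaves an imbalance of norm at most $2kT$. Lemma 6 then gives a balanced plan $F'$ satisfying (2).

*Chain lengths.* A chain of $C\triangle F'$ is either a single deleted arc of $C\cap F^*$ or a piece of an old chain. Every active block has lost an arc. So a piece of a divided chain meets at most $2T$ blocks, and at most three if it contains an external arc. Undivided chains have fewer than $2s$ arcs. ∎

### D. The Local Search

**Lemma 10 (Local Optimality).** *When the local search stops at $C$, every balanced plan $F^*$ satisfies*
$$\Psi(C)\le10\Psi(F^*)+36sR+16k^2T\rho.$$

*Proof:* Take $F'$ from Lemma 9. To *switch* a chain of $C\triangle F'$ is to replace its arcs of $C$ by its arcs of $F'$. Switching any set of chains yields a plan. Switching one chain changes $\partial C$ by a vector of norm at most two, because only its ends contribute.

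*Moves.* Call a chain *outer* if it contains an external arc. Every other chain lies in one site and is *inner*. By Lemma 9 and (∗), the outer chains have total $r$-value at most $12sE$.

Use Lemma 8(a) to divide the inner chains of each site into *batches*. The *share* of a batch is the fraction of the site's inner chains that it contains. A *move* is a batch or an outer chain. Each move has at most $8sT^2$ arcs and changes $\partial C$ by a vector of norm at most $2T$.

*Prices.* Let $C_S$ be obtained from $C$ by switching all inner chains of $S$, and let $d_S=g_S(C_S)-g_S(C)$. The price of a move is the change it makes to $\omega$, plus

- $r_Sd_S$, if it is the only batch of $S$;
- $r_S(\theta d_S+9k)$, if it has share $\theta$ and is one of several batches of $S$;
- four times its $r$-value, if it is an outer chain.

We claim that performing any set of moves increases $\Psi$ by at most their total price. The function $\omega$ is additive, so only $g$ needs attention.

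Perform the batches first. Each affects only its own site, and the claim is exact for a site with one batch. In any other site, performing $j\ge1$ batches of total share $\theta$ gives a plan $C'$ with
$$\|\partial_SC'\|\le(1-\theta)\|\partial_SC\|+\theta\|\partial_SC_S\|+8kj.$$
Since $\kappa_S(C')\le k$, it follows that $g_S(C')-g_S(C)\le\theta d_S+9kj$. Now perform the outer chains and apply (1). This proves the claim.

*Total price.* A site with $j\ge2$ batches has more than $jT/2$ inner chains. The terms $9kr_S$ therefore sum to at most $18kI/T$.

Among the arcs meeting $S$, the plans $C_S$ and $F'$ differ only on outer chains. The endpoint bound preceding (1) gives
$$\sum_S r_S\,g_S(C_S)\le g(F')+48sE.$$
The outer chains themselves contribute at most another $48sE$. The total price of all moves is thus at most
$$\Psi(F')-\Psi(C)+96sE+18kI/T.$$
By (2) and $\omega(F')\le\omega(F^*)$, this is at most
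$$2\Psi(F^*)-\Psi(C)+125sE+33kI/T+9sR+4k^2T\rho.$$
Our constants satisfy $125sE+33kI/T=\tfrac12\bigl(\omega(C)+\omega(F^*)\bigr)$. Hence the total price is at most
$$\tfrac52\Psi(F^*)-\tfrac12\Psi(C)+9sR+4k^2T\rho.\tag{5}$$

*Balanced exchanges.* Since $C$ and $F'$ are balanced, the vectors of all moves sum to zero. Lemma 8(b) divides the moves into groups, each of which preserves balance and changes at most $q$ arcs. There are at most $2N$ groups.

By the stopping rule, each group has price at least $-\Psi(C)/(8N)$. So (5) is at least $-\Psi(C)/4$, which proves the lemma. ∎

### E. From a Plan to a Tour

**Lemma 11 (Completion).** *Given a balanced plan $C$ on $U$, the skeleton can be extended to a tour in polynomial time at additional cost $O(\hat w(C)+g(C)+k^2\rho)$.*

*Proof:* We remove the cycles of $C$, link its paths, and insert the result.

*Removing cycles.* In each site with $\kappa_S(C)=k$, delete all cycles that lie entirely in the site. This preserves balance and does not increase $g$. Any other site contains at most $\kappa_S(C)$ such cycles, since each is a component of $H_S(C)$. In a cycle meeting several sites, every $r(a)$ is at most the cost of the cycle.

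By (1), deleting one arc from every remaining cycle therefore increases $g$ by at most $4(g(C)+\hat w(C))$. For a uniformly random arc $a$ of a cycle, $\partial\{a\}$ has mean zero. Lemma 7 thus selects these arcs so that the resulting imbalance has norm at most $4k$. After Lemma 6, we have a balanced plan $F\subseteq C$ without cycles such that
$$g(F)\le5g(C)+4\hat w(C)+8k^2\rho.$$

*Linking paths.* The plan $F$ partitions $U$ into paths, possibly single vertices. Their ends are exactly the open vertices.

Build a directed multigraph with a *hub node* for each class $c$, and a node $(S,c)$ whenever $S$ contains an open vertex of class $c$. Represent each path by an arc from the node of its first vertex to the node of its last vertex. A *spoke* is an arc of length $r_S$, in either direction, between $(S,c)$ and hub node $c$.

The in-degree of $(S,c)$ minus its out-degree is coordinate $c$ of $\partial_SF$. So $\|\partial_SF\|$ spokes balance all nodes of $S$. The hub nodes are then balanced because $\partial F=0$.

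For each component of $H_S(F)$ containing an open vertex, add two opposite spokes at the node of one such vertex. There are at most $\kappa_S(F)$ of these components. The open vertices of a component are linked by common classes and by whole paths of $F$, so every node is now connected to a hub node. The spokes have total length at most $2g(F)$.

The multigraph has at most $k$ components, and each is Eulerian. In an Euler tour, consecutive paths are separated only by spokes of one class. Join them by a plain arc, which costs no more than those spokes, and leave out the closing link. We obtain at most $k$ paths that partition $U$ and cost at most $\hat w(F)+2g(F)$ in total. Each begins and ends in the same class.

*Insertion.* Insert each path into a plain arc of that class whose ends lie in small sites. The skeleton has such an arc, and an insertion creates new ones. Each insertion costs at most $4\rho$ beyond the cost of the path. Finally, insert the omitted vertices of big sites for free. ∎

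### F. The Overall Guarantee

**Lemma 12 (A Good Skeleton).** *For some iteration of Algorithm 1, we have $R\le\mathrm{OPT}$ and $k^2T\rho\le\mathrm{OPT}$, and there is a balanced plan $F^*$ on $U$ with $\Psi(F^*)=O(s)\,\mathrm{OPT}$.*

*Proof:* A *visit* is a maximal subpath of $\sigma^*$ inside one site. Apply Lemma 1 to each visit, and reinsert its omitted vertices into its plain arcs for free. We may thus assume that every visit has fewer than $t$ cross arcs. If $S$ receives $\ell_S\ge1$ visits, then
$$2\sum_S r_S\ell_S=w(\sigma^*)\le\mathrm{OPT}.\tag{6}$$
In particular, $R\le\mathrm{OPT}$.

*The threshold.* For $1\le j\le m$, let $\tau_j=2^{-j}\mathrm{OPT}/m$. Let $\Lambda_j$ be the number of visits to sites of radius greater than $\tau_j$. The thresholds below $r_S$ sum to at most $2r_S$, so (6) gives $\sum_j\tau_j\Lambda_j\le\mathrm{OPT}$.

Choose $j$ with $\tau_j\Lambda_j\le\mathrm{OPT}/m$. Use the threshold $\tau_j$ and write $\Lambda=\Lambda_j$. Then $\Lambda\le2^m$. (If $\mathrm{OPT}=0$, all radii vanish and $\Lambda=0$.) Since $\rho\le\tau_j$, we also have $k^2T\rho\le\mathrm{OPT}$.

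*The skeleton.* Cut $\sigma^*$ into its visits to big sites and its maximal stretches in small sites. If there are no big sites, open it at any arc. This gives at most $2\Lambda+1$ paths. Compress each by Lemma 1, and keep the arcs between them.

The result is a skeleton of cost at most OPT with at most $b=t(2\Lambda+1)$ vertices, so the algorithm considers it. Moreover,
$$kb\rho\le3kt\,\mathrm{OPT}/m\le\mathrm{OPT}.\tag{7}$$

*The plan.* The restriction of $\sigma^*$ to $U$ consists of at most $b$ paths, because each is followed by a skeleton vertex. Let $F$ be the set of their cross arcs. Then $\|\partial F\|\le2b$ and $\hat w(F)\le\mathrm{OPT}$. Counting internal and external arcs separately gives
$$r(F)\le t\sum_S r_S\ell_S+\mathrm{OPT}\le2t\,\mathrm{OPT}.$$

Suppose that a small site $S$ contains $b_S$ skeleton vertices. Then $\sigma^*$ induces at most $\ell_S+b_S$ paths on $S\cap U$. Each is connected in $H_S(F)$, and only its two ends contribute to $\partial_SF$. Hence $g_S(F)\le3(\ell_S+b_S)$, and $g(F)=O(\mathrm{OPT})$ by (6) and (7).

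Finally, Lemma 6 turns $F$ into a balanced plan $F^*$ while increasing $g$ by at most $4kb\rho\le4\,\mathrm{OPT}$. ∎

**Theorem 2 ($O(\sqrt k)$-Approximation).** *For every fixed $k$, the directed BTSP in two-tier networks has a deterministic polynomial-time $O(\sqrt k)$-approximation algorithm. The constant in the ratio is absolute.*

*Proof:*

*Approximation Ratio.* Consider the iteration constructed in Lemma 12. Its skeleton costs at most OPT. Lemma 10 gives $\Psi(C)=O(s)\,\mathrm{OPT}$, and $\hat w(C)+g(C)\le\Psi(C)$. Lemma 11 therefore produces a tour of cost $O(\sqrt k)\,\mathrm{OPT}$.

*Running Time.* There are at most $N+1$ choices of big sites and $N^{O(t2^m)}$ skeletons. Each local-search step examines $N^{O(q)}$ plans. The values of $\Psi$ are nonnegative rationals with a common denominator of polynomial bit length, and each step reduces $\Psi$ by a factor $1-1/(8N)$. The number of steps is therefore polynomial in the input size. ∎

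**Remark 2 (Why the Exponent Is 1/2).** The terms $sE$ and $kR/s$ in the analysis correspond to the two ways of cheating in Section IV. Switching a long alternating chain can create many cycles, as when a wire falls apart into 2-cycles. Cutting the chain short loses an arc, and balance then forces further losses, as in the layers. Both costs are of order $\sqrt k$ when they are equal.

## VI. Conclusion

The symmetry of the bias factors is a substantial restriction. In two-tier networks with a fixed number $k$ of classes, symmetric bias permits an exact polynomial-time algorithm. With direction-dependent bias, the best polynomial-time ratio is $\Theta(\sqrt k)$ unless P = NP.

For arbitrary metrics, the best ratio lies between $\Omega(\sqrt k)$ and $\alpha k+1$, and we have not closed this gap. Our exchanges rely on a common hub, at which imbalances from any sites can cancel. An extension would have to control the cost of bringing distant imbalances together.
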